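\documentclass[12pt]{article}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}

\title{Clifford Training Mitigates Correlated Noise with a\\ Number of Runs Independent of the Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based quantum error mitigation, of which Clifford Data Regression is the best-known example, seeks to correct a circuit without a model of its noise, using data from Clifford circuits of the same structure. This work studies how much data is needed when faults are arbitrarily correlated in space and time. We consider lattice circuits with a periodic pattern of entangling gates, and noise that does not depend on the single-qubit gates. Suppose that a run is fault-free with probability at least a constant above $1/2$, and that the number of faults has a suitably bounded exponential moment. We prove that any expectation value of any such circuit can be estimated with error $\epsilon$ from $\epsilon^{-O(\log(1/\epsilon))}$ runs, training included. This number is independent of the width $n$, the depth $D$, and the number of non-Clifford gates, provided that $n\geq\epsilon^{-O(1)}\log D$. No qubits, entangling gates, or intermediate measurements are added. The method decodes individual output strings. In contrast, any affine estimator based on gate insertions and trained on Pauli expectation values of near-Clifford circuits needs $D^{\Omega(\log(1/\epsilon))}$ runs. For Clifford-trained affine estimators, a width condition and a superpolynomial dependence on $1/\epsilon$ are both unavoidable.
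\end{abstract}

\section{Introduction}

Noise biases the expectation values measured on present quantum processors, and error correction removes this bias at a price in qubits that is often unaffordable. Quantum error mitigation (QEM) pays in repetitions instead. It estimates $f(U)=\langle0|^{\otimes n}U^\dagger OU|0\rangle^{\otimes n}$ by combining noisy runs of $U$ and of modified copies of $U$. In general the number of runs must grow exponentially as noise accumulates \cite{takagi}. The natural regime for QEM is therefore that of large circuits in which a typical run contains a bounded number of faults.

In this regime, probabilistic error cancellation (PEC) \cite{temme} needs a number of runs that does not grow with the circuit, but the noise has to be known. It is usually learned within a model of local and independent errors \cite{berg}. Real devices violate such models, and a general model of correlated noise has exponentially many parameters \cite{brillant}.

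Supervised learning was proposed as a way to dispense with the model \cite{czarnik,strikis,lowe}. In Clifford Data Regression (CDR) and its relatives, the estimator is trained on classically simulable circuits with the same structure as $U$. P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa \cite{source} introduced feature maps based on gate insertions and proved a finite-sample error bound for a given target circuit. Their bound depends on the training error, and it carries a factor that is exponential in the number of substituted rotations. They asked how such feature maps should best be designed, and suggested multiple insertions. Behind their analysis lies the basic question of the approach: can a small amount of Clifford data correct every target circuit when nothing is known about the correlations of the noise?

We show that the answer depends on what is kept from the training runs.
\begin{itemize}
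\item If the output strings are kept, then $\epsilon^{-O(\log(1/\epsilon))}$ runs suffice for every sufficiently wide target, however large (Theorem \ref{thm:upper}). The noise distribution is never learned. Each training run is instead decoded into a signed combination of Pauli insertions which, on average, acts on every target almost as the faults of that run would have acted.
\item If only Pauli expectation values are kept, as in CDR, then $D^{\Omega(\log(1/\epsilon))}$ runs are necessary at depth $D$, for any number of insertions and any rule for fitting their coefficients (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, Theorem \ref{thm:upper} is the first worst-case guarantee of size-independent sampling cost under unknown space-time correlations that needs no additional hardware.

Section \ref{sec:framework} sets up the model. Section \ref{sec:method} reviews earlier methods and describes the new one. Section \ref{sec:analysis} states the upper and lower bounds, and Section \ref{sec:conclusions} discusses their limits. The proofs are in the appendices.

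\section{General Framework of QEM and CDR}\label{sec:framework}

\subsection{Circuits and noise}

The $n\geq2$ qubits are the vertices of a connected subgraph $G$ of the lattice $\mathbb{Z}^d$. Lines, square grids, and heavy-hexagon lattices are examples. A \emph{cycle} is a fixed sequence of at most $\nu$ layers of disjoint CZ gates on edges of $G$, in which every edge is used. The \emph{frame} consists of the preparation of $|0\rangle^{\otimes n}$, then $D$ cycles, and then a $Z$ measurement of every qubit. Its $\ell$ \emph{nodes} are the individual preparations, CZ gates, and measurements. Consecutive nodes on a qubit are joined by a \emph{wire}. For a set of nodes $E$, we write $N[E]$ for $E$ together with its neighbors.

A circuit $U$ is obtained by placing an arbitrary 1-qubit gate on each wire. The observable $O$ is any function of the measured bits with values in $[-1,1]$. All constants may depend on $d$ and $\nu$, and logarithms are in base 2.

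A \emph{pattern} $e$ assigns to each CZ node a 2-qubit Pauli operator, applied after the gate, and to each preparation and measurement either $I$ or a bit flip $X$. Ignoring phases, patterns form a vector space over $\F_2$. The weight $|e|$ is the number of nodes with a non-trivial operator, and $e$ \emph{touches} the qubits of those nodes. Let $f(U,e)$ be the expected value of $O$ when $e$ is inserted in the ideal circuit, so that $f(U)=f(U,0)$.

In each run, the device inserts an independent pattern drawn from an unknown distribution $p$. As in \cite{strikis,source}, the noise does not depend on the choice of 1-qubit gates. No independence, locality, or stationarity is assumed within a run. Pauli twirling brings coherent and non-Markovian noise to this form, as long as it is independent of the 1-qubit gates \cite{wallman,strikis,liu}.

A pattern $a$ can also be inserted on purpose, by merging it into the 1-qubit gates. This gives the features and the estimator
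\begin{equation}\label{eq:estimator}
\phi_a(U)=\sum_e p(e)f(U,e+a),\qquad \hat f(U)=\sum_a\alpha(a)\,\phi_a(U),
\end{equation}
where, in an experiment, the sum is replaced by an unbiased estimate. For real functions on patterns, $*$ denotes convolution and $\delta$ the point mass at $0$. For $\Lambda\geq1$, the norm
\[
\|\alpha\|_\Lambda=\sum_e|\alpha(e)|\,\Lambda^{|e|}
\]
is submultiplicative under convolution. For $\Lambda=1$ it is the $\ell_1$ norm.

\subsection{Pauli paths}

A \emph{labeling} $\gamma$ assigns $I$ or $Z$ to each preparation and measurement, and a 2-qubit Pauli operator to the output of each CZ node. Conjugating by CZ gives the operator at the input of that node. Each wire thus has a Pauli letter at either end. The labeling is a \emph{path} if, on every wire, both letters are $I$ or neither is. Let $\chi_e(\gamma)$ be $-1$ raised to the number of nodes at which $e$ and $\gamma$ anticommute.

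Expand $O$ in products of $Z$ operators and propagate them backwards. A 1-qubit gate fixes $I$ and mixes $X,Y,Z$ among themselves, which gives the usual expansion \cite{aharonov}
\begin{equation}\label{eq:paths}
f(U,e)=\sum_{\text{paths }\gamma}w_U(\gamma)\,\chi_e(\gamma),
\end{equation}
with weights that do not depend on $e$. Write $\chi_\alpha=\sum_a\alpha(a)\chi_a$ and, for a real function $F$ on paths, define
\[
\|F\|_*=\min\{\|\alpha\|_1:\ \chi_\alpha=F\text{ on all paths}\}.
\]
This norm is submultiplicative. Since $|f(U,a)|\leq1$, equation \eqref{eq:paths} gives $|\sum_\gamma w_U(\gamma)F(\gamma)|\leq\|F\|_*$. In particular, for every $U$ and $O$,
\begin{equation}\label{eq:bias}
\Big|\sum_a\alpha(a)\phi_a(U)-f(U)\Big|\leq\|\chi_p\chi_\alpha-1\|_* .
\end{equation}
Different coefficient vectors can define the same function on paths. This is the gauge freedom of Pauli noise learning \cite{gauge,disamb}, and it implies that $p$ itself cannot in general be identified.

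\subsection{Local paths}

The training circuits will contain small pieces of arbitrary paths. Not every piece can be completed within a small region, which motivates the following definition. A set of nodes $A$ is \emph{closed} if every CZ node outside $A$ has a qubit on which neither the previous nor the next node is in $A$. Intersections of closed sets are closed, so each set $E$ has a closure $\cl E$. The \emph{rank} of a closed set $A$ is the least size of a set with closure $A$.

Given a path $\gamma$ and any set of nodes $A$, call a wire \emph{vacant} if it is incident to $A$ and carries $I$ in $\gamma$. Call it \emph{occupied} otherwise. The labeling $\gamma^A$ agrees with $\gamma$ on $A$, and it is defined at a node $v\notin A$ as follows.
\begin{itemize}
\item If $v$ is a preparation, a measurement, or a CZ node across which neither qubit changes status, put $Z$ on the occupied wires and $I$ on the vacant ones.
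\item If one qubit is occupied on both sides and the other changes status, put $X$ on the former. On the latter, put $Z$ on the occupied wire and $I$ on the vacant one. This is consistent because CZ exchanges $X\otimes I$ and $X\otimes Z$.
\item In the remaining cases, which do not occur when $A$ is closed, put $Z\otimes Z$.
\end{itemize}
If $A$ is closed, then $\gamma^A$ has $I$ exactly on the vacant wires, so it is a path. For any $A$, it is determined by the labels of $\gamma$ on $A$, and it has only $Z$ letters outside $N[A]$. Moreover,
\begin{equation}\label{eq:local}
\text{the label of $\gamma^A$ at $v$ depends only on $A\cap N[v]$ and on the label of $\gamma$ at $v$.}
\end{equation}
For closed sets $B\subseteq A$ we use the M\"obius function \cite{rota}
\begin{equation}\label{eq:mobius}
\mu(B,A)=\sum_{E:\ B\subseteq E\subseteq A,\ \cl E=A}(-1)^{|E\setminus B|}.
\end{equation}

\section{Training Methods}\label{sec:method}

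\subsection{Methods in prior works}

The frame model and the estimator \eqref{eq:estimator} are due to Strikis et al.\ \cite{strikis}. They proved that coefficients with zero error on all Clifford circuits have zero error on all circuits, whatever the correlations. Exact statements of this kind also appear in \cite{lowe,tenl}. They concern exponentially large training sets with exact data. The bound of \cite{source} applies to finite sets, but has the exponential factor mentioned above. Neighbor-informed learning \cite{nil} needs only a small training set. Its guarantee is an average over rotation angles, relative to the best estimator built from a chosen list of features.

Other methods learn a structured model: local Markovian noise up to gauge \cite{gauge,disamb}, a sparse model adapted to the target \cite{tenl}, or local quasistatic fluctuators \cite{brillant}. Methods that use syndrome data \cite{shutman,shtanko} require an encoded computation.

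The closest work is the spacetime noise inversion of Xie, Yoshioka, Tsubouchi and Li \cite{xie}. They observed that a sampler of patterns can replace a noise model, through a Neumann series that converges when the total error probability is below $1/2$. We use this idea. Their sampler tests the operations one at a time, with Bell pairs held in better protected ancillas. It covers temporally uncorrelated errors and certain correlated ones, such as slowly fluctuating rates. Our task is to obtain a substitute for a sampler of the joint distribution from the frame alone, where every node may be faulty and only $n$ bits are read at the end.

The construction also borrows the view of a Clifford circuit as a code \cite{delfosse}, the single-shot linear inversion of classical shadows \cite{shadows}, and truncation by total degree \cite{smolyak}.

\subsection{Circuits of the training set}\label{sec:training}

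A training circuit divides the frame into cells whose size is bounded independently of $n$ and $D$. Each cell tests one random local path, and the results of the tests are compressed into a small fraction of the qubits. The construction has one integer parameter $k$, which will be $O(\log(1/\epsilon))$. Set
\[
\kappa=k^3,\qquad K=4^k,\qquad R=(k^4+1)^2,\qquad r=4R(\kappa+1).
\]
Let $m=O(\log(2D))$ be the least odd prime with $2^m>D+2$, and assume $n\geq mKr$.

\paragraph{Layout.}
The vertices of a connected graph can be ordered so that consecutive ones are at distance at most 3 \cite{karaganis}. Cut such an ordering of the qubits into $m\lfloor n/(mKr)\rfloor$ intervals, called \emph{sites}, with sizes between $Kr$ and $2Kr$. Partition the sites into \emph{blocks} of $m$ consecutive sites. The \emph{layout} consists of three independent random choices.
\begin{enumerate}
\item In each site, choose $r$ \emph{register} qubits uniformly.
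\item Tile $\mathbb{Z}^d$ by cubes of side $K$ with a uniform shift, and delete the edges between different cubes. Assign each resulting component of $G$ to the site containing its first qubit. The \emph{group} of a site is the set of non-register qubits in the components assigned to it. It may be empty.
\item Mark $h$ consecutive cycles out of every $Kh$, with a uniform shift, where $h=2^{O(k)}$ is fixed in Appendix \ref{app:walls}. The marked stretches that fit entirely within the frame are the \emph{walls}, numbered $1,\dots,\tau$. They separate $\tau+1$ \emph{windows}. The first window contains the preparations and the last contains the measurements.
\end{enumerate}
A \emph{cell} $Q$ is the set of nodes of one window that act only on qubits of one group. Its interior is $Q^\circ=\{v:N[v]\subseteq Q\}$. A group has at most $2rK^{d+1}$ qubits and a window has at most $2Kh$ cycles, so $|Q|\leq2^{O(k)}$.

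\paragraph{Windows.}
Let $\mathcal{A}_{Q,j}$ be the family of closed sets of rank $j$ contained in $Q^\circ$. Let $\Xi_{Q,j}$ consist of the all-$Z$ path and of all paths $\gamma^B$, where $B$ is a closed subset of a member of $\mathcal{A}_{Q,j}$. Independently for each cell, draw $j$ uniformly from $\{0,\dots,k-1\}$, and then draw $\xi_Q$ uniformly from $\Xi_{Q,j}$. Denote the distribution of $\xi_Q$ by $\pi_Q$.

On each wire incident to $Q$, place a Clifford gate that maps the letter of $\xi_Q$ at the start of the wire to the letter at its end. Choose the signs so as to cancel those produced by the CZ gates. No wire is incident to two cells. The other wires of a window carry the identity, and on a wire shared with a wall the two prescribed gates are composed.

A CZ node outside $Q$ has the label $Z\otimes Z$ in $\xi_Q$, and the gate commutes with each factor. The window therefore transports the restriction of $\xi_Q$ to the group as a single Pauli operator. We call its value the \emph{parity} of the group. At a wall, this operator is the product of $Z$ over the group. At either end of the frame, it is the product of $Z$ over the group qubits labeled $Z$ there.

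\paragraph{Walls.}
Let $\omega$ be a primitive element of $\F_{2^m}$ and $\theta=\omega+\omega^{-1}$. Since $\omega^3\neq1$, we have $\theta\notin\F_2$, and so $\theta$ has degree $m$ because $m$ is prime. Every irreducible polynomial over $\F_2$ is the characteristic polynomial of a tridiagonal matrix \cite{cattell}. Hence $\F_{2^m}$ has a basis in which multiplication by $\theta$ is tridiagonal. Using this basis, a block stores a field element with one bit in each site. Its $m$ parities also form a field element $y$.

The registers of a block are organized in $R$ \emph{banks} of $2\kappa+2$ \emph{accumulators}. An accumulator is a pair $(u,u')$ of field elements, and its value is $\omega u+u'$. The map
\begin{equation}\label{eq:step}
(u,u')\mapsto(\theta u+u',\,u)
\end{equation}
multiplies the value by $\omega$, and it needs only CNOT gates within a site or between consecutive sites.

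A wall has $R$ phases, executed in all blocks in parallel. In phase $\rho$, for $i=1,\dots,2\kappa+2$, we apply \eqref{eq:step} $i$ times to accumulator $i$ of bank $\rho$. We then add $y$ to its component $u'$, with one CNOT from each group qubit. Appendix \ref{app:walls} implements a wall in $h$ cycles of the frame using 1-qubit Clifford gates. If an error-free bank reads $y_t$ in wall $t$, its final values are $\sigma_i=\sum_{t=1}^\tau\omega^{i(\tau-t)}y_t$. Consequently,
\begin{equation}\label{eq:rs}
(1+\omega^i)\,\sigma_i=y_\tau+\sum_{t=1}^{\tau}\omega^{i(\tau+1-t)}(y_t+y_{t-1}),\qquad y_0=0 .
\end{equation}
These are Reed--Solomon syndromes with the distinct locators $\omega^0,\dots,\omega^\tau$. If the sequence $y_0,\dots,y_\tau$ changes at most $\kappa$ times, they determine it, and the Berlekamp--Massey algorithm recovers it \cite{massey}.

\paragraph{Record.}
Let $W$ denote the resulting Clifford circuit, together with its random choices. The \emph{record} $z$ of a run consists of the measured register bits and the final parities. It is a linear function of the output string, and it is zero without noise. Since $W$ is Clifford, under a pattern $e$ the record takes a deterministic value $z(W,e)$, which is linear in $e$.

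\subsection{Decoder and estimator}

Given $W$ and $z$, the decoder treats each block as follows.
\begin{enumerate}
\item It selects the first bank whose list of values occurs in more than $k^4$ banks.
\item It solves \eqref{eq:rs} for a sequence with at most $\kappa$ changes, and appends the final parities as $y_{\tau+1}$.
\item For the cell $Q$ of a site in window $t$, it sets $b_Q=-1$ if $y_{t-1}$ and $y_t$ differ at that site, and $b_Q=1$ otherwise.
\end{enumerate}
If a step fails, or if more than $k^4$ cells of the frame have $b_Q=-1$, the decoder aborts and returns $\Psi(W,z)=0$. Otherwise, it forms the functions on paths
\begin{equation}\label{eq:Y}
Y_{Q,j}(\gamma)=\frac{1}{\pi_Q(\xi_Q)}\sum_{A\in\mathcal{A}_{Q,j}}\ \sum_{B\subseteq A\text{ closed}}\mu(B,A)\,\mathbf{1}\{\gamma^B=\xi_Q\}
\end{equation}
and returns the coefficient vector $\Psi(W,z)$ given by
\begin{equation}\label{eq:Psi}
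\chi_{\Psi(W,z)}=\sum_{\substack{\mathcal{Q},\ (j_Q)_{Q\in\mathcal{Q}}\\ \sum_{Q\in\mathcal{Q}}(j_Q+1)\leq k}}\ \prod_{Q\in\mathcal{Q}}(b_Q-1)\,Y_{Q,j_Q}.
\end{equation}
Here $\mathcal{Q}$ ranges over sets of cells, including the empty set, and $j_Q\geq0$. The coefficients are obtained by expanding each indicator in the characters $\chi_a$ with $a$ supported on $B$. Only cells with $b_Q=-1$ contribute, which is why the size of the frame does not affect the norm of $\Psi$.

The estimator has two further parameters, $J$ and $S$. Draw a circuit $W$, run it $J-1$ times, and from the records $z_1,\dots,z_{J-1}$ compute
\begin{equation}\label{eq:alpha}
\alpha=\sum_{j=0}^{J-1}(-1)^j\binom{J}{j+1}\Psi(W,z_1+\cdots+z_j).
\end{equation}
Repeat this independently to obtain $\alpha_1,\dots,\alpha_S$. This training does not involve $U$ or $O$. Then, for each $s$, draw $a_s$ with probability proportional to $|\alpha_s(a_s)|$, taking $a_s=0$ if $\alpha_s=0$. Run $U$ once with $a_s$ inserted, and let $o_s$ be the observed value of $O$. The estimate is
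\begin{equation}\label{eq:final}
\hat f(U)=\frac1S\sum_{s=1}^S\|\alpha_s\|_1\,\mathrm{sign}(\alpha_s(a_s))\,o_s .
\end{equation}
This is an unbiased evaluation of \eqref{eq:estimator} with coefficients $\frac1S\sum_s\alpha_s$. It uses $JS$ runs in total, all on the frame of $U$.

\section{Performance Analysis}\label{sec:analysis}

We first examine the decoder, then bound the error of the estimator, and finally give lower bounds that apply to other training methods.

\subsection{Complexity and accuracy of the decoder}

The mean output of the decoder under a fixed pattern is the function on paths
\[
\M(e)=\E_W\big[\chi_{\Psi(W,z(W,e))}\big].
\]

\begin{proposition}\label{prop}
There are constants $C\geq2$ and $c_0$ such that the following holds for $k\geq c_0$ and $n\geq2^{c_0k}\log(2D)$.
\begin{enumerate}[(i)]
\item $\Psi(W,z)$ has at most $2^{c_0k^2}$ non-zero entries, and $\|\Psi(W,z)\|_1\leq2^{c_0k^2}$. Drawing $W$ and computing $\Psi(W,z)$ take time $2^{O(k^2)}\mathrm{poly}(\ell)$.
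\item For every pattern $e$,
\[
\|\M(e)-\chi_e\|_*\leq2^{-k}C^{|e|}.
\]
\item There is a reflexive and symmetric relation that links each qubit to at most $2^{c_0k}\log(2D)$ qubits and has the following property. If $\sum_{i=0}^{k+1}|e_i|\leq\kappa$, and no two of $e_1,\dots,e_{k+1}$ touch linked qubits, then
\[
\sum_{I\subseteq\{1,\dots,k+1\}}(-1)^{|I|}\,\M\Big(e_0+\sum_{i\in I}e_i\Big)=0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

Part (ii) is the central statement. It holds for each pattern separately, including patterns that damage the walls and registers. It can therefore be averaged over any distribution, and this is why correlations play no role.

\subsection{Bound on the estimation error}

Set $\Lambda=C^2$, a constant that depends only on $d$ and $\nu$.

\begin{theorem}\label{thm:upper}
For every $M\geq1$ and $P\in(0,1/2)$ there is a constant $c$ with the following property. Let $0<\epsilon\leq1/2$ and $n\geq\epsilon^{-c}\log(2D)$. Assume that $\|p\|_\Lambda\leq M$, and that one of these conditions holds:
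\begin{enumerate}[(a)]
\item $p(0)\geq1-P$;
\item $p*q=\delta$ for some real $q$ with $\|q\|_\Lambda\leq M$, and each qubit is touched by the noise with probability at most $\epsilon^c/\log(2D)$.
\end{enumerate}
Then $k$, $J$ and $S$ can be chosen, knowing only $\epsilon$, $M$, $P$ and which condition holds, so that the estimator \eqref{eq:final} satisfies
\[
\E\,\big|\hat f(U)-f(U)\big|\leq\epsilon
\]
for every circuit $U$ and observable $O$, with a total number of runs
\[
JS\leq\epsilon^{-c\log(1/\epsilon)} .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

In case (a), the hypotheses concern only the number of faults in a run. Their positions and types may have any joint distribution. This case includes local stochastic noise, in which every set of nodes $E$ is entirely faulty with probability at most $\prod_{v\in E}p_v$, whenever $\sum_vp_v\leq P$. Indeed, then $\|p\|_\Lambda\leq\prod_v(1+(\Lambda-1)p_v)\leq\exp(\Lambda P)$. The threshold $1/2$ cannot be raised, since flipping one measurement with probability $1/2$ erases its result.

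Case (b) allows any constant amount of total noise. Apart from the requirement that the noise be spread over the qubits, it asks that PEC with low-weight insertions would be efficient if $p$ were known. The estimator does not know $q$. For example, let $p$ be the convolution exponential of $\sum_a\lambda_a(\delta_a-\delta)$, where $\delta_a$ is the point mass at $a$. This describes independent error mechanisms with unknown rates and unknown, arbitrarily distant supports. Reversing the signs of the rates gives $q$, and both norms are at most $\exp(2\sum_a\lambda_a\Lambda^{|a|})$.

\subsection{Information theoretical lower bound}

A \emph{trained affine scheme} first runs circuits on the frame, possibly adaptively, and retains some data from each run. With unlimited computation, it then outputs an estimator
\begin{equation}\label{eq:affine}
\hat f(U)=\alpha_0+\sum_j\alpha_j\,\phi(\mathcal{P}_j(U)).
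\end{equation}
Here $\phi$ is the noisy expected value, and the sum may be evaluated exactly or by any unbiased estimate. Each perturbation $\mathcal{P}_j$ replaces the gate $u$ on every wire by $VuV'$, where the 1-qubit gate $V$ and the Pauli gate $V'$ may depend on $j$ and on the wire. This covers \eqref{eq:final}, as well as multiple insertions of the rotation layers of \cite{source} after the 1-qubit gates. It does not cover gate folding, which changes the frame.

The scheme may depend on $O$. It is \emph{$\epsilon$-accurate} if $\E|\hat f(U)-f(U)|\leq\epsilon$ for every $U$, every product $O$ of $Z$ operators, and every $p$ with $p(0)\geq3/4$ and $\|p\|_\Lambda\leq2$.

\begin{theorem}\label{thm:lower}
There is a constant $c'>0$ such that every $\epsilon$-accurate trained affine scheme with $\epsilon\leq c'$ satisfies the following.
\begin{enumerate}[(i)]
\item Let $n\geq\log D$ and $D\geq\log^2(1/\epsilon)$. Suppose that each training circuit has at most $t$ non-Clifford gates, and that at most $b$ parities of its output, chosen before the run, are retained. Then the number of training runs is at least
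\[
2^{-b-t}\,D^{\,c'\log(1/\epsilon)} .
\]
\item Let $G$ be a line and $n,D\geq\log(1/\epsilon)$. If the training circuits are Clifford, then, even when all output bits are retained, the number of training runs is at least
\[
\epsilon^{-c'\log\log(1/\epsilon)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Regression on the empirical means of a Pauli observable is the case $b=1$ of part (i). For a fixed small $\epsilon$ and bounded $t$, it needs a number of runs that grows as a high power of the depth, whereas Theorem \ref{thm:upper} needs a constant number under the same noise. The proof uses a single target together with its variants under inserted $X$ gates, so the bound holds even if the training is tailored to that family.

Taking $b=n$ in part (i) shows that the cost grows with $D$ when $\log D\leq n\leq\frac{c'}{2}\log(1/\epsilon)\log D$. The width condition of Theorem \ref{thm:upper} therefore has the right dependence on $D$. Part (ii) shows that its cost cannot be made polynomial in $1/\epsilon$.

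\section{Conclusions}\label{sec:conclusions}

Clifford data suffice to mitigate noise with arbitrary space-time correlations, for every target on a sufficiently wide frame, at a sampling cost independent of its size. For the design question raised in \cite{source}, the lower bound shows that richer insertion features cannot achieve this while the training data are Pauli expectation values. Multiple Pauli insertions do achieve it once their positions and coefficients are decoded from individual runs.

The result concerns scaling. The constants in the construction are very large, and we do not claim that it is practical in its present form. It also relies on the noise being independent of the 1-qubit gates and identically distributed across runs. Finally, on a line, the optimal exponent of $1/\epsilon$ lies between the orders $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$, and we have not determined it.

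\appendix
\numberwithin{equation}{section}

\section{Implementation of the Walls}\label{app:walls}

\begin{lemma}\label{lem:gadget}
Consider a set of edges of $G$ such that endpoints of different edges are neither equal nor adjacent. One CNOT or SWAP on each of these edges, with the identity elsewhere, can be implemented in 18 cycles using 1-qubit Clifford gates.
\end{lemma}

\begin{proof}
CZ gates commute and square to the identity, so two cycles with trivial 1-qubit gates implement the identity. Place a gate $u$ on qubit $i$ after its first $l$ CZ gates in the first cycle, and let $\Pi_l$ be the product of those $l$ gates. The two cycles now implement $\Pi_lu\Pi_l$.

Choose $l$ so that the $l$th gate acts on the desired edge $ij$. The Pauli operators $H_1=\Pi_lX_i\Pi_l$ and $H_2=\Pi_{l-1}Y_i\Pi_{l-1}$ anticommute, and $H_1H_2=\mathrm{i}Z_iZ_j$. Thus six cycles implement
\[
\exp(\mathrm{i}\pi H_1/4)\exp(\mathrm{i}\pi H_2/4)\exp(-\mathrm{i}\pi H_1/4)=\exp(-\mathrm{i}\pi Z_iZ_j/4),
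\]
which is a CNOT up to 1-qubit Clifford gates. A SWAP is three CNOT gates. If $i$ and $i'$ are distinct and not adjacent, a gate on $i$ commutes with all CZ gates on $i'$. The constructions for the different edges can therefore run simultaneously.
\end{proof}

A wall consists of $\mathrm{poly}(k)$ stages of commuting CNOT gates. In each stage, a qubit is the control of at most three gates. A site has diameter at most $6Kr$ in $G$, and its group lies within distance $K^d$ of it. Each CNOT therefore joins qubits at distance $2^{O(k)}$. Implement it by swapping the control along a shortest route, applying a CNOT, and swapping back.

Balls in $\mathbb{Z}^d$ have polynomial volume, so each route meets or is adjacent to only $2^{O(k)}$ other routes of its stage. A greedy coloring splits the stage into $2^{O(k)}$ \emph{rounds} of separated routes, and Lemma \ref{lem:gadget} implements each round in $2^{O(k)}$ cycles. Padding with idle pairs of cycles gives a wall length $h=2^{O(k)}$ that depends only on $k$, $d$ and $\nu$.

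We will use two properties of this implementation.
\begin{enumerate}[({A}1)]
\item A faulty node in a wall is equivalent to $O(1)$ 1-qubit Pauli errors at the beginning or end of its round. Indeed, its light cone over 18 cycles has bounded size, and SWAP gates only move errors. Idle pairs of cycles are treated as rounds.
\item Define the \emph{vicinity} of a block as the set of qubits within distance $2^{c_1k}$ of it, for a large enough constant $c_1$. The part of the record that belongs to a block depends only on the faults that touch its vicinity. This holds because the ideal windows and rounds transfer no information between the parities and registers of different blocks, and the errors in (A1) lie within distance $2^{O(k)}$ of the faulty node.
\end{enumerate}

\section{Proof of Proposition \ref{prop}}\label{app:prop}

The proof rests on three lemmas, which are stated here and proved in the subsections below. Throughout, $k$ is larger than a suitable constant. For large $c_0$, the assumption on $n$ gives $n\geq mKr$ and $n>2k$. We write $e_Q$ for the restriction of $e$ to a cell $Q$.

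\begin{lemma}\label{lem:closure}
If $E$ is a set of $s<n/2$ nodes, then $|\cl E|\leq8\nu s^2$. Every node of $\cl E$ is connected to $E$ by wires within $\cl E$.
\end{lemma}

\begin{lemma}\label{lem:signs}
Fix the layout and a pattern $e$ with $|e|\leq\kappa$. On the record $z(W,e)$, the decoder does not abort, and
\[
b_Q=s_Q\,\chi_{e_Q}(\xi_Q),
\]
where the signs $s_Q$ do not depend on any of the paths $\xi_{Q'}$. Only $O(|e|)$ of these signs are negative, and none is negative if every faulty node belongs to a cell.
\end{lemma}

\begin{lemma}\label{lem:cell}
Let $e$ be a pattern supported in a cell $Q$, let $s=\pm1$, and define $F_j=\E_{\xi_Q}[(s\chi_e(\xi_Q)-1)Y_{Q,j}]$ for $0\leq j<k$. Then
\[
\sum_j\|F_j\|_*\leq2\cdot972^{|e|}.
\]
If, moreover, $s=1$, $5|e|<k$, and $\cl N[\supp e]\subseteq Q^\circ$, then $F_j=0$ for $j>5|e|$, and $\sum_jF_j=\chi_e-1$.
\end{lemma}

\paragraph{Part (i).}
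Let $j<k$. There are at most $2^{O(kj)}$ sets in $\mathcal{A}_{Q,j}$, since each is the closure of $j$ nodes of $Q$. By Lemma \ref{lem:closure}, each has $O(j^2)=O(kj)$ nodes. A set $A$ contributes at most $17^{|A|}$ paths to $\Xi_{Q,j}$, because $\gamma^B$ is determined by $B$ and its labels. Hence $\pi_Q(\xi)\geq2^{-O(k(j+1))}$ for all $\xi\in\Xi_{Q,j}$. If $\xi_Q\notin\Xi_{Q,j}$, every indicator in \eqref{eq:Y} is zero.

By \eqref{eq:mobius}, $\sum_B|\mu(B,A)|\leq3^{|A|}$. A non-zero indicator in \eqref{eq:Y} prescribes the labels on $B$, so it has an expansion with at most $16^{|B|}$ characters and $\ell_1$ norm 1. Therefore both the number of terms and the $\ell_1$ norm of the expansion of $Y_{Q,j}$ are at most $2^{O(k(j+1))}$.

Each product in \eqref{eq:Psi} thus has size and norm $2^{O(k^2)}$. At most $k^4$ cells have $b_Q=-1$, so at most $(k^5+1)^k$ products are non-zero. All these objects can be listed by enumeration. In particular, a choice of labels on a closed set $B$ comes from a path exactly when it satisfies the path condition on the wires inside $B$, since the rules defining $\gamma^B$ then complete it. The field and its basis can be found by exhaustive search, because $2^m\leq\mathrm{poly}(\ell)$. This proves (i).

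\paragraph{Part (ii).}
Suppose first that $|e|\leq\kappa$, and condition on the layout. By Lemma \ref{lem:signs}, the factors in each product of \eqref{eq:Psi} are independent. The conditional mean is therefore
\begin{equation}\label{eq:mean}
\M'(e)=\sum_{\substack{\mathcal{Q},\ (j_Q)\\ \sum(j_Q+1)\leq k}}\ \prod_{Q\in\mathcal{Q}}F_{Q,j_Q},\qquad F_{Q,j}=\E_{\xi_Q}\big[(s_Q\chi_{e_Q}(\xi_Q)-1)Y_{Q,j}\big].
\end{equation}
The functions $F_{Q,j}$ vanish unless $e_Q\neq0$ or $s_Q=-1$, which happens for $O(|e|)$ cells. Taking the product over these cells, Lemma \ref{lem:cell} gives
\begin{equation}\label{eq:crude}
\|\M'(e)\|_*\leq\prod_Q\big(1+2\cdot972^{|e_Q|}\big)\leq C_1^{|e|},
\end{equation}
where the constant $C_1\geq1$ does not depend on $k$. We now distinguish three ranges of $|e|$.

\emph{Case $|e|\leq k/6$.} Call the layout good if every node of $\cl N[\supp e]$ is in the interior of some cell. A neighbor of a node of $Q^\circ$ lies in $Q$, and cells are disjoint. For a good layout, the connectivity statement of Lemma \ref{lem:closure} thus gives $\cl N[\supp e_Q]\subseteq Q^\circ$ for every $Q$. Also, $e=\sum_Qe_Q$ and all $s_Q=1$. By Lemma \ref{lem:cell}, every non-zero product of functions $F_{Q,j_Q}$ has
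\[
\sum(j_Q+1)\leq6|e|\leq k.
\]
The constraint in \eqref{eq:mean} can then be dropped, and
\[
\M'(e)=\prod_Q\Big(1+\sum_jF_{Q,j}\Big)=\prod_Q\chi_{e_Q}=\chi_e .
\]
For a fixed node $v$, the set $N[v]$ involves at most 6 qubits, 5 edges, and 3 consecutive cycles. The node is interior to a cell unless one of these qubits is a register, one of these edges is deleted, or one of these cycles is in a wall. Each such event has probability at most $1/K$. Since $|N[\supp e]|\leq k$, Lemma \ref{lem:closure} shows that the layout fails to be good with probability at most $8\nu k^2\cdot14/K\leq2^{-k}$. By \eqref{eq:crude},
\[
\|\M(e)-\chi_e\|_*\leq2^{-k}\big(C_1^{|e|}+1\big)\leq2^{-k}(2C_1)^{|e|}
\]
for $e\neq0$. For $e=0$ the difference vanishes.

\emph{Case $k/6<|e|\leq\kappa$.} By \eqref{eq:crude}, the difference is at most $2C_1^{|e|}\leq2^{-k}(128C_1)^{|e|}$.

\emph{Case $|e|>\kappa=k^3$.} By part (i), the difference is at most $2^{O(k^2)}+1\leq2^{-k}2^{|e|}$.

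This proves (ii) with $C=128C_1$.

\paragraph{Part (iii).}
Link two qubits if they lie in the vicinity of a common block. Each qubit lies in $2^{O(k)}$ vicinities, and each vicinity has $2^{O(k)}m$ qubits, which gives the stated count.

Fix $W$. All the patterns in the alternating sum have weight at most $\kappa$, so the decoder aborts on none of them. A product in \eqref{eq:Psi} depends on the pattern only through at most $k$ values $b_Q$. By (A2), it depends only on the faults that touch at most $k$ vicinities. Each vicinity is touched by at most one of $e_1,\dots,e_{k+1}$. Hence the product is unchanged when some $e_i$ is added to the pattern, and its alternating sum is zero. Summing over the products and averaging over $W$ proves (iii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:closure}}

The closure is built from $E$ by repeatedly adding a CZ node that has, on each of its two qubits, a neighbor already in the set. This proves the connectivity statement.

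Let $s_i$ be the number of nodes of $E$ on qubit $i$, so that $\sum_is_i\leq2s$. The nodes of the growing set on qubit $i$ form intervals of consecutive nodes, and an addition never creates a new interval. Thus $\cl E$ has at most $s_i$ intervals on qubit $i$.

For each edge, distinguish one of its gates in the cycle, the same one in every cycle. Let $n_{ij}$ be the number of distinguished gates of edge $ij$ in $\cl E$. Along qubit $j$, the distinguished gates of two edges $ij$ and $jl$ alternate. Their numbers in any interval differ by at most one, and so
\[
|n_{ij}-n_{jl}|\leq s_j .
\]
Since $n>2s$, some qubit has $s_i=0$, and the count is zero for its edges. Following a shortest path in $G$ to that qubit gives $n_{ij}\leq2s$ for every edge.

On qubit $i$, any $\nu$ consecutive CZ nodes include a distinguished gate of a given incident edge. An interval with $x$ such gates therefore has at most $\nu(x+1)+1$ nodes. At most $2s$ qubits have $s_i>0$, so
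\[
|\cl E|\leq2s\cdot2s\nu+2s(\nu+1)\leq8\nu s^2 .
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:signs}}

We follow the parities and the register bits through the circuit. They have definite values at the start.

Write $\chi_{e_Q}(\xi_Q)=(-1)^{x_Q}$. In a window, the faults in $Q$ add $x_Q$ to the parity of its group, and they affect no other parity or register. A fault at a window node outside all cells flips a parity or a register bit for each of its $X$ or $Y$ factors. By (A1), a faulty wall is a CNOT circuit with fixed Pauli errors, so it permutes basis states up to phases. Group qubits serve only as controls, and each of them is read once whenever $y$ is added. The wall therefore acts on the parities and register bits by a fixed affine map, whose linear part is that of the ideal wall.

Call \emph{stray} the bit flips caused by faults outside the cells. There are $O(|e|)$ of them, and they do not depend on the paths $\xi_Q$. The final values of a bank are the sum of a linear function of $(x_Q)_Q$ and a contribution of the stray flips. The linear function is the same for all the banks of a block. Consequently, which banks agree with one another does not depend on the paths.

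Call an index $\rho$ \emph{spoiled} if a fault occurs during phase $\rho$ of some wall, or if a stray flip hits bank $\rho$ of some block. There are $O(\kappa)\leq k^4$ spoiled indices. An unspoiled bank satisfies \eqref{eq:rs} for the parities present during its phases, and consecutive unspoiled banks read the same parities. The unspoiled indices form at most $k^4+1$ intervals, and their number is at least $R-k^4>k^4(k^4+1)$. Hence more than $k^4$ banks agree, and the first step of the decoder succeeds.

The selected list of values occurs more than $k^4$ times, so it occurs in an unspoiled bank. Let $\rho^*$ be the first such bank. This index does not depend on the paths. The sequence read by that bank can change only if a fault occurs between two readings. It thus changes at most $\kappa$ times, and the second step recovers it.

It follows that $b_Q$ records the change in the parity of the group between the readings of bank $\rho^*$ before and after the window of $Q$. The start and the end of the circuit serve as the first and last readings. This change equals $x_Q$ plus the number of stray flips of the group between those two moments, modulo 2. The latter number defines $s_Q$, which has the stated properties. Finally, only $O(|e|)\leq k^4$ cells have $b_Q=-1$, so the decoder does not abort. \hfill$\square$

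\subsection{Proof of Lemma \ref{lem:cell}}

For closed sets $B\subseteq A'$, definition \eqref{eq:mobius} gives
\[
\sum_{A\text{ closed}:\ B\subseteq A\subseteq A'}\mu(B,A)=\sum_{B\subseteq E\subseteq A'}(-1)^{|E\setminus B|}=\mathbf{1}\{B=A'\}.
\]
Thus $\mu$ is the inverse of the square inclusion matrix of the closed sets. Multiplying in the other order gives, for any set of nodes $T$ and any closed $A$,
\begin{equation}\label{eq:inverse}
\sum_{B\text{ closed}:\ T\subseteq B\subseteq A}\mu(B,A)=\mathbf{1}\{\cl T=A\}.
\end{equation}

Let $E=N[\supp e]$, so that $|E|\leq5|e|$. For $T\subseteq E$, define
\[
g_T(\gamma)=s\chi_e(\gamma^T)-1,\qquad \tilde g_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g_{T'} .
\]
By \eqref{eq:local}, $g_T$ depends only on the labels of $\gamma$ on $\supp e$. These labels range over a group of order at most $16^{|e|}$, whose characters are the $\chi_a$ with $\supp a\subseteq\supp e$. Since $|g_T|\leq2$, Parseval's identity and the Cauchy--Schwarz inequality give $\|g_T\|_*\leq2\cdot4^{|e|}$. Therefore
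\begin{equation}\label{eq:gsum}
\sum_{T\subseteq E}\|\tilde g_T\|_*\leq3^{|E|}\cdot2\cdot4^{|e|}\leq2\cdot972^{|e|}.
\end{equation}

Again by \eqref{eq:local}, every set $B$ satisfies
\[
s\chi_e(\gamma^B)-1=g_{B\cap E}(\gamma)=\sum_{T\subseteq B\cap E}\tilde g_T(\gamma).
\]
Every path $\gamma^B$ that occurs in \eqref{eq:Y} has positive probability under $\pi_Q$. Taking the expectation over $\xi_Q$ and using \eqref{eq:inverse}, we obtain
\[
F_j(\gamma)=\sum_{A\in\mathcal{A}_{Q,j}}\ \sum_{B\subseteq A\text{ closed}}\mu(B,A)\big(s\chi_e(\gamma^B)-1\big)=\sum_{T\subseteq E:\ \cl T\in\mathcal{A}_{Q,j}}\tilde g_T(\gamma).
\]
Each $T$ appears for at most one $j$, so \eqref{eq:gsum} proves the first claim.

Under the additional assumptions, every $T\subseteq E$ has its closure in $Q^\circ$, with rank at most $5|e|<k$. Hence $F_j=0$ for $j>5|e|$, and
\[
\sum_jF_j=\sum_{T\subseteq E}\tilde g_T=g_E=\chi_e-1,
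\]
because $\gamma^E$ agrees with $\gamma$ on $\supp e$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Extend $\M$ linearly by $\M(\alpha)=\sum_e\alpha(e)\M(e)$. The record is linear in the pattern. Therefore $z_1+\cdots+z_j=z(W,e)$, where $e$ has distribution $p^{*j}$ and is independent of $W$. By \eqref{eq:alpha}, $\E[\chi_\alpha]=\M(q_J)$, where
\[
q_J=\sum_{j=0}^{J-1}(-1)^j\binom{J}{j+1}p^{*j},\qquad p*q_J=\delta-(\delta-p)^{*J}.
\]
The $S$ terms of \eqref{eq:final} are independent and identically distributed. By Proposition \ref{prop}(i), they are bounded by $\Gamma=2^{J+c_0k^2}$. Together with \eqref{eq:bias}, this gives
\begin{equation}\label{eq:split}
\E\,|\hat f(U)-f(U)|\leq\frac{\Gamma}{\sqrt S}+\|\chi_p\M(q_J)-1\|_* .
\end{equation}
We show that the last term is at most $\epsilon/2$ for some $k\geq c_0$ and $J$, both $O(\log(1/\epsilon))$, with constants depending on $M$ and $P$. The theorem then follows with $S=\lceil4\Gamma^2/\epsilon^2\rceil$. For large $c$, the assumption on $n$ implies that of Proposition \ref{prop}.

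\paragraph{Case (a).}
We have $\|\delta-p\|_1\leq2P$, $\|q_J\|_C\leq(2M)^J$, and $\|\chi_p\|_*\leq1$. By Proposition \ref{prop}(ii),
\[
\|\chi_p\M(q_J)-1\|_*\leq\|(\delta-p)^{*J}\|_1+\|\M(q_J)-\chi_{q_J}\|_*\leq(2P)^J+2^{-k}(2M)^J .
\]
Choose first $J$ and then $k$ so that each term is at most $\epsilon/4$.

\paragraph{Case (b).}
Here the Neumann series may diverge, but the decoder nearly annihilates its remainder. Take $J=k+1$. Since $q_J=q-q*(\delta-p)^{*J}$ and $\chi_p\chi_q=1$, Proposition \ref{prop}(ii) gives
\begin{equation}\label{eq:caseb}
\|\chi_p\M(q_J)-1\|_*\leq2^{-k}M+\big\|\M\big(q*(\delta-p)^{*J}\big)\big\|_* .
\end{equation}
Let $e_1,\dots,e_J$ be independent samples from $p$. Then
\[
\M\big(q*(\delta-p)^{*J}\big)=\sum_{e_0}q(e_0)\ \E\sum_{I\subseteq\{1,\dots,J\}}(-1)^{|I|}\,\M\Big(e_0+\sum_{i\in I}e_i\Big).
\]
Put $w=\sum_{i=0}^J|e_i|$, and let $\mathcal{L}$ be the event that two of $e_1,\dots,e_J$ touch linked qubits. By Proposition \ref{prop}(ii), the inner sum has norm at most $2^{J+1}C^w$. By Proposition \ref{prop}(iii), it vanishes unless $w>\kappa$ or $\mathcal{L}$ occurs.

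For the first event we use $C^w\mathbf{1}\{w>\kappa\}\leq2^{-\kappa}\Lambda^w$. For the second, the Cauchy--Schwarz inequality gives $\E[C^w\mathbf{1}_{\mathcal{L}}]\leq C^{|e_0|}\sqrt{M^J\,\mathbb{P}(\mathcal{L})}$. The last term of \eqref{eq:caseb} is therefore at most
\[
(2M)^{k+2}\Big(2^{-k^3}+\sqrt{\mathbb{P}(\mathcal{L})}\Big).
\]
A pattern $e_i$ touches at most $2|e_i|$ qubits, and $\E|e_i|\leq M$. A union bound over pairs and linked qubits yields
\[
\mathbb{P}(\mathcal{L})\leq J^2M\cdot2^{c_0k}\log(2D)\cdot\frac{\epsilon^c}{\log(2D)}=J^2M\,2^{c_0k}\epsilon^c .
\]
Choose $k=O(\log(1/\epsilon))$ with $2^{-k}M+(2M)^{k+2}2^{-k^3}\leq\epsilon/4$. The remaining term is $\epsilon^{c/2-O(1)}$, where the implied constant does not depend on $c$. It is at most $\epsilon/4$ for large $c$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct two noise distributions that the training data cannot distinguish, and that no single affine estimator can correct. Set
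\[
\eta=5\epsilon,\qquad L=\Big\lfloor\frac{\log(1/(2\eta))}{2\log\Lambda}\Big\rfloor=\Theta(\log(1/\epsilon)),
\]
and let $\lambda\geq1$ be an integer to be chosen later.

\paragraph{The target.}
Take a connected set of $2\lambda+2$ qubits, divided into a probe, an output qubit, and two words $\mathsf{X},\mathsf{Y}$ of $\lambda$ bits. The circuit $U$ has $L$ stages. In each stage it does the following for every $x\in\F_2^\lambda$ in turn: it adds $x$ to $\mathsf{X}$ controlled on the probe, idles for two cycles, and repeats the controlled addition. The last node on the probe in the idle cycles is \emph{marked}. The net effect is to add $x$ to $\mathsf{X}$ if the probe is flipped at this node, and to leave $\mathsf{X}$ unchanged otherwise. The stage then does the same for $\mathsf{Y}$. Finally, it adds the inner product $\mathsf{X}\cdot\mathsf{Y}$ to the output with $\lambda$ Toffoli gates.

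By Lemma \ref{lem:gadget} and the standard decomposition of the Toffoli gate, $U$ fits in $O(L\lambda^22^\lambda)$ cycles. The remaining cycles carry identity gates and do not affect the measurement. The observable is $Z$ on the output qubit.

For $x,y\in(\F_2^\lambda)^L$, let $e(x,y)$ be the pattern that flips the probe at the marked nodes of $x_i$ and $y_i$ in each stage $i$. It has weight $2L$, and
\[
f(U,e(x,y))=(-1)^{\beta(x,y)},\qquad\beta(x,y)=\sum_{i=1}^L(x_1+\cdots+x_i)\cdot(y_1+\cdots+y_i).
\]
The bilinear form $\beta$ is non-degenerate, so $(-1)^{\beta(x,y)}$ is a Hadamard matrix of order $2^{\lambda L}$. Its mean entry is $2^{-\lambda L}$ and its operator norm is $2^{\lambda L/2}$.

\paragraph{The noise.}
Define
\[
p_\pm(e(x,y))=\eta\,4^{-\lambda L}\big(1\pm(-1)^{\beta(x,y)}\big),
\]
and put the remaining mass on $0$. Then $p_\pm(0)\geq1-2\eta\geq3/4$ and $\|p_\pm\|_\Lambda\leq1+2\eta\Lambda^{2L}\leq2$. For any function $g$ on patterns and uniform $x,y$,
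\[
\sum_e(p_+-p_-)(e)\,g(e)=2\eta\Big(\E\big[(-1)^{\beta(x,y)}g(e(x,y))\big]-2^{-\lambda L}g(0)\Big).
\]
Taking $g=f(U,\cdot)$, the values $f_\pm=\sum_ep_\pm(e)f(U,e)$ satisfy
\begin{equation}\label{eq:gap}
f_+-f_-=2\eta(1-2^{-\lambda L})\geq\eta .
\end{equation}
If instead $g$ is a character of the group of patterns, then $g(e(x,y))$ is a sign depending on $x$ times a sign depending on $y$. The bound on the operator norm (Lindsey's lemma) then gives
\begin{equation}\label{eq:lindsey}
\Big|\sum_e(p_+-p_-)(e)\,g(e)\Big|\leq4\eta\,2^{-\lambda L/2}\leq2^{-\lambda L/2}.
\end{equation}

\paragraph{An accurate scheme distinguishes $p_+$ from $p_-$.}
Suppose that the training transcripts under $p_+$ and $p_-$ are at total variation distance at most $1/2$. Couple the two trainings so that they output the same estimator \eqref{eq:affine} with probability at least $1/2$.

For a pattern $a$ of probe flips at marked nodes, let $U_a$ be $U$ with these flips merged into the following 1-qubit gates. Then $f(U_a)=f(U,a)$. Pauli gates commute up to a sign, so the expected value of $\mathcal{P}_j(U_a)$ under another such pattern $e$ depends only on $a+e$. Let $\bar f_\pm$ denote the estimator trained under $p_\pm$ and evaluated with exact features under $p_\pm$. When the two trainings agree,
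\[
\sum_ap_-(a)\bar f_+(U_a)=\sum_ap_+(a)\bar f_-(U_a).
\]
On this event, \eqref{eq:gap} and the triangle inequality give
\[
\eta\leq\sum_ap_-(a)\,|\bar f_+(U_a)-f(U_a)|+\sum_ap_+(a)\,|\bar f_-(U_a)-f(U_a)| .
\]
By accuracy and Jensen's inequality, the right-hand side has expectation at most $2\epsilon$. Hence $\eta/2\leq2\epsilon$, which contradicts $\eta=5\epsilon$. The transcripts must therefore be at distance greater than $1/2$.

\paragraph{Part (i).}
Take $\lambda=\lfloor\frac14\log D\rfloor$. For small $\epsilon$, the assumptions imply that $D$ is large, that $2\lambda+2\leq n$, and that the target needs $O(D^{3/4}\log^2D)\leq D$ cycles.

Consider a training circuit with at most $t$ non-Clifford gates, and any parity of its output. In the expansion \eqref{eq:paths}, a Clifford gate maps a letter to a single letter. Any other 1-qubit gate maps it to a combination of $\ell_1$ norm at most $\sqrt3$. The weights thus have $\ell_1$ norm at most $2^t$. By \eqref{eq:lindsey}, the expected values of the parity under $p_+$ and $p_-$ differ by at most $2^{t-\lambda L/2}$.

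This applies to every product of the $b$ retained parities. By Fourier inversion, their joint distributions are at total variation distance at most $2^{b+t-1-\lambda L/2}$. Coupling the runs one at a time shows that these distances at most add, also for adaptive schemes. More than $2^{\lambda L/2-b-t}$ runs are therefore needed, and $2^{\lambda L/2}=D^{\Omega(\log(1/\epsilon))}$.

\paragraph{Part (ii).}
Take $\lambda=\lfloor\frac14\log L\rfloor$ and $L_0=\lfloor\sqrt L\rfloor$. On an interval of the line, run $L_0$ copies of the target in parallel, each with $L_0$ stages. Leave two spare qubits between copies and at both ends. Let $O$ be the product of $Z$ over the output qubits. The corresponding form is a direct sum of non-degenerate forms, so the arguments above hold with $L_0^2$ in place of $L$.

The copies occupy $O(\sqrt L\log L)$ qubits for $O(L^{3/4}\log^2L)$ cycles, and hence fit in the frame. Consider the set of nodes in those cycles that act only on that interval. It contains all the marked nodes, and only $o(L)$ wires leave it. In a Clifford circuit, a pattern in this set can be propagated forward to Pauli errors on these wires, and the result is linear in the pattern. The distribution of the whole output therefore depends on the pattern only through $o(L)$ linear functions of it.

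By \eqref{eq:lindsey} and Fourier inversion, the joint distributions of these linear functions under $p_+$ and $p_-$ are at distance at most $2^{o(L)-\lambda L_0^2/2}$. The same bound holds for the outputs. The number of training runs is thus at least $2^{\Omega(L\log L)}=\epsilon^{-\Omega(\log\log(1/\epsilon))}$. \hfill$\square$

\end{document}
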